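# A short convergence proof for population-based variance-reduced evolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pei et al. showed that their zeroth-order method PVRE drives the average expected gradient norm to zero at the rate $\mathcal O(T^{-1/3}\log T)$, whatever the initial step-size. Their analysis follows a changing sequence of Gaussian-smoothed objectives. We give a self-contained proof of about one page in which no function is smoothed. One moment estimate controls both the bias of the finite differences and all the noise entering the momentum, and a one-line induction controls how that noise accumulates. The algorithm, hyperparameters and assumptions are unchanged. The constant 72 in the original bound becomes 6, and its additive term disappears.

Let $F(x;\xi)$ be a loss that can be evaluated but whose gradient is unavailable. The problem of interest is

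$$\min_{x\in\mathbb R^n} f(x)=\mathbb E_{\xi\sim\mathcal D}[F(x;\xi)].\tag{1}$$

The Population-based Variance-Reduced Evolution (PVRE) method of Pei et al. [1] averages finite differences along a population of Gaussian directions, feeds them into the STORM momentum rule [2], and takes normalized steps. Theorem 1 of [1] bounds the average expected gradient norm of its iterates.

The proof in [1] is built on the surrogate $f_\eta(x)=\mathbb E[f(x+\eta v)]$ of Nesterov and Spokoiny [3]. It identifies the mean of the estimator with $\nabla f_\eta$ and proves descent for a surrogate that changes at every iteration. It then bounds the estimator and the momentum correction in separate lemmas, accumulates the errors, and transfers the result back to $f$.

Three observations shorten this route.

1. *The surrogate is unnecessary.* Recursive momentum tracks the mean of its estimator, whether or not that mean is a gradient. Cauchy–Schwarz places the mean close enough to $\nabla f$ for the descent argument to run on $f$ itself.
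2. *One estimate suffices.* The entire fresh input to the momentum has the same algebraic form as a finite difference, so its correction part needs no separate treatment.
3. *The error recursion need not be unrolled.* A constant multiple of the last momentum weight is an upper bound that the recursion preserves.

No result of [1] or of the other references is used in the proofs.

**Notations.** The norm $\|\cdot\|$ is Euclidean and $\log$ is the natural logarithm. For a random vector or scalar $Y$, we write $\|Y\|_{\rm rms}=(\mathbb E\|Y\|^2)^{1/2}$. The standard Gaussian law on $\mathbb R^n$ is $\mathcal N$.

## Preliminaries and assumptions

### Finite differences

A function $h$ is *$L$-smooth* when it has an $L$-Lipschitz gradient. Integrating the gradient along a segment then gives

$$|h(y)-h(x)-\langle\nabla h(x),y-x\rangle|\le\frac L2\|y-x\|^2.\tag{2}$$

For a radius $\eta>0$, define

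$$g(x,\eta;v,\xi)=\frac{F(x+\eta v;\xi)-F(x-\eta v;\xi)}{2\eta}\,v.\tag{3}$$

If $F(\cdot;\xi)$ is $L$-smooth, applying (2) at $y=x\pm\eta v$ shows that

$$g(x,\eta;v,\xi)=\big(\langle\nabla F(x;\xi),v\rangle+r\big)v,\qquad |r|\le\frac{L\eta}{2}\|v\|^2.\tag{4}$$

The only properties of $v\sim\mathcal N$ that we need are

$$\mathbb E[vv^\top]=I,\qquad \mathbb E[\|v\|^2vv^\top]\preceq(n+2)I,\qquad \mathbb E\|v\|^{2j}\le(n+2)^j\quad(j=2,3).\tag{5}$$

Indeed, the chi-square moments are $\mathbb E\|v\|^4=n(n+2)$ and $\mathbb E\|v\|^6=n(n+2)(n+4)$. The middle matrix is a multiple of $I$ by rotation invariance, and its trace is $n(n+2)$.

The following estimate applies to any vector of the form (4). Appendix A contains its proof.

**Proposition 1** (Nearly linear measurements). *Let $v$ satisfy (5), and let $w$ be a square-integrable random vector independent of $v$. Let $r$ be a random scalar, possibly dependent on both, with $|r|\le c\|v\|^2/(n+2)$ for a constant $c$. Then $z=(\langle w,v\rangle+r)v$ satisfies*

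$$\|\mathbb Ez-\mathbb Ew\|\le c,\qquad \|z\|_{\rm rms}\le\sqrt{n+2}\,\big(\|w\|_{\rm rms}+c\big).$$

### Assumptions

We use the four assumptions of [1], with the same numbering.

**Assumption 1.** $f(x)\ge f_*$ for every $x$. We write $\Delta_f=f(x_0)-f_*$.

**Assumption 2.** For every $x$, $\mathbb E[\nabla F(x;\xi)]=\nabla f(x)$ and $\mathbb E\|\nabla F(x;\xi)-\nabla f(x)\|^2\le\sigma^2$.

**Assumption 3.** Every $F(\cdot;\xi)$ is $L$-smooth.

**Assumption 4.** $\|\nabla f(x)\|\le G$ for every $x$.

By Assumptions 2 and 3 and Jensen's inequality, $f$ is also $L$-smooth.

## PVRE: Analysis on the original objective

### Descent with normalized momentum

Starting from a fixed $x_0$, PVRE moves along a momentum vector $d_t$:

$$x_{t+1}=x_t-\gamma_t\frac{d_t}{\|d_t\|}.\tag{6}$$

We read the quotient as zero if $d_t=0$. For an arbitrary $\gamma_0>0$, the momentum weights, step-sizes and radii are those of [1, Eq. (12)]:

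$$a_t=(t+1)^{-2/3},\qquad \gamma_t=\gamma_0a_t,\qquad \eta_t=\frac{\gamma_t}{n+6}.\tag{7}$$

Each $x_t$ lies in a deterministic ball, so $f(x_t)$ and $\nabla f(x_t)$ are bounded random variables. The first lemma is the usual inequality for a normalized step [4, 5]. Its proof is included in Appendix B.

**Lemma 1** (One step). *If $f$ is $L$-smooth, then (6) implies*

$$\gamma_t\|\nabla f(x_t)\|\le f(x_t)-f(x_{t+1})+2\gamma_t\|d_t-\nabla f(x_t)\|+\frac L2\gamma_t^2.$$

### Gradient tracking with reused perturbations

At iteration $t$, the method draws $v_{t,k}\sim\mathcal N$ and $\xi_{t,k}\sim\mathcal D$ for $k=1,\dots,\tau$. All draws are independent. The same population is used at the current and previous points:

$$g_t=\frac1\tau\sum_{k=1}^\tau g(x_t,\eta_t;v_{t,k},\xi_{t,k}),\qquad \tilde g_{t-1}=\frac1\tau\sum_{k=1}^\tau g(x_{t-1},\eta_{t-1};v_{t,k},\xi_{t,k}).\tag{8}$$

Let $b_0=1$ and $b_t=a_{t-1}$ for $t\ge1$. After collecting terms, the momentum rule of [1] becomes

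$$d_t=(1-b_t)d_{t-1}+z_t,\qquad z_t=g_t-(1-b_t)\tilde g_{t-1}.\tag{9}$$

Throughout, terms multiplied by $1-b_0=0$ are omitted, so (9) includes the initialization $d_0=g_0$. Equations (6)–(9) are exactly Algorithm 1 of [1] with its prescribed settings.

The weights satisfy

$$a_t\le b_t\le2a_t\quad(t\ge0),\qquad (1-b_t)\,b_{t-1}\le b_t\quad(t\ge1).\tag{10}$$

The last inequality is equivalent to $1/b_t-1/b_{t-1}\le1$. This difference is $0$ for $t=1$ and $t^{2/3}-(t-1)^{2/3}\le1$ for $t\ge2$.

Because the population is reused, each summand of $z_t$ again has the form $(\langle w,v\rangle+r)v$, now with both $w$ and $r$ of order $b_t$. Proposition 1 therefore applies to it directly. This gives the second lemma, also proved in Appendix B.

**Lemma 2** (Tracking). *Under Assumptions 2–4, for every $t\ge0$,*

$$\mathbb E\|d_t-\nabla f(x_t)\|\le K\sqrt{2a_t}+\frac{L\gamma_t}{2},\qquad\text{where } K=(2\gamma_0L+G+\sigma)\sqrt{\frac{n+2}{\tau}}.$$

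### Main results

Substituting Lemma 2 into Lemma 1 and summing yields the theorem. The calculation is in Appendix C.

**Theorem 1.** *Under Assumptions 1–4, for every $\gamma_0>0$ and all integers $\tau,T\ge1$, the iterates (6)–(9) satisfy*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|\le T^{-1/3}\left(\frac{\Delta_f}{\gamma_0}+3(2\gamma_0L+G+\sigma)(1+\log T)\sqrt{\frac{n+2}{\tau}}+6\gamma_0L\right).\tag{11}$$

Theorem 1 of [1] bounds the same quantity by

$$72\,T^{-1/3}\left(\frac{\Delta_f}{\gamma_0}+(\gamma_0L+G+\sigma)(1+\log T)\sqrt{\frac{n+6}{\tau}}+\gamma_0L\right)+2L\sqrt{n+6}\,\gamma_0T^{-2/3}.\tag{12}$$

Term by term, the right side of (11) is at most one twelfth of the first summand of (12). The original theorem thus follows for all parameter values. In particular, taking $\tau=n$ recovers the complexity of $\tilde{\mathcal O}(n\epsilon^{-3})$ function evaluations.

**Remark** (Other perturbations). Theorem 1 holds, with the same proof, for every perturbation law satisfying (5). This includes every law with $\mathbb E[vv^\top]=I$ and $\|v\|^2=n$, such as random signs, the uniform law on the sphere of radius $\sqrt n$, and random coordinate vectors $\sqrt n\,e_i$.

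In this generality a surrogate objective need not exist. Take $n=2$, random coordinate vectors, and the noiseless function $f(p,q)=\sin p\sin2q$. With $h=\sqrt2\eta$, the mean of (3) is $\frac{\sin h}{h}\big(\partial_pf,\ \cos h\,\partial_qf\big)$, which is not a gradient field for $0<h<\pi$.

Descent on $f$ also lets us drop Assumption 4, at the price of a second logarithm. This by-product is proved in Appendix D and plays no part in Theorem 1.

**Corollary 1** (Unbounded gradients). *Let $\lambda=(1+\log T)\sqrt{(n+2)/\tau}$. Under Assumptions 1–3 alone,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|\le T^{-1/3}\left(\frac{2\Delta_f}{\gamma_0}+6\lambda\sigma+18(1+\lambda)^2\gamma_0L\right).$$

## Related work

The only earlier proof of (12) that we know of is the one in [1]. Table 1 compares the two arguments. It is based on the statements in the body of that article, whose supplementary appendices we did not consult.

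| Ingredient in [1] | Counterpart here |
|---|---|
| Identity $\mathbb Eg=\nabla f_\eta$, taken from [3] (Proposition 1) | Not needed |
| Descent from $f_{\eta_t}$ to $f_{\eta_{t+1}}$, including the change of radius (Lemma 1) | Descent on $f$ |
| Separate bounds for the estimator and the correction (Lemmas 2 and 3) | One moment bound for $z_t$ |
| Bound on the accumulated error (Lemma 4) | One-line induction and a harmonic sum |
| Comparison of the values of $f_\eta$ and $f$ | Not needed |
| Comparison of $\nabla f_\eta$ and $\nabla f$ | Cauchy–Schwarz on the remainder in (4) |

**Table 1.** Ingredients of the two proofs.

The overall plan of combining normalized descent with a momentum error bound follows Cutkosky and Mehta [4], and the martingale error recursion comes from STORM [2]. The constants in Lemma 1 are standard. They appear, for example, in Chayti and Jaggi [5], who also collect the fresh noise into one martingale difference before unrolling the recursion. Normalized recursive momentum with gradient oracles is analyzed in [6, 7]. The latter treats the schedule $(t+1)^{-2/3}$ through a potential function.

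The closest predecessors of Lemma 2 concern Frank–Wolfe methods. Zhang et al. [8, Lemma 2] prove an $\mathcal O(t^{-\alpha})$ mean-square error bound for momentum weights of order $t^{-\alpha}$. Huang, Tao and Chen [9, Lemmas 3 and 4] bound the distance from a zeroth-order momentum to the true gradient by a bias plus a decaying term. They use full coordinate differences, or spherical smoothing with an assumed variance bound on the estimator. Thus neither the shape of Lemma 2 nor the use of induction for such recursions is new. Here (10) closes the induction without the factor $(2-2^{-\alpha}-\alpha)^{-1}$ found in those bounds.

Taylor expansion of two-point estimators is classical; see [10, 11] for non-Gaussian directions. Some care with the bias is needed to obtain (12) this way. The bound of order $L\eta n^{3/2}$ from [3] would leave a term of order $\sqrt n\,\gamma_0LT^{-1/3}$, which is too large when $\tau$ is large. Proposition 1 gives order $L\eta n$, which suffices. A sharper Gaussian bound, of order $L\eta\sqrt n$, is available through the smoothing identity [12].

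## Conclusion

The convergence theorem for PVRE follows from a quadratic Taylor bound, low moments of the perturbation, and the orthogonality of martingale differences. These tools are familiar. The contribution is to arrange them so that the smoothed objectives and the separate analysis of the correction term drop out. The resulting proof also gives smaller constants and covers non-Gaussian populations.

## Appendix A. Proof of Proposition 1

Independence and $\mathbb E[vv^\top]=I$ give $\mathbb Ez-\mathbb Ew=\mathbb E[rv]$. For every unit vector $u$, Cauchy–Schwarz and (5) give

$$\langle u,\mathbb E[rv]\rangle\le\|r\|_{\rm rms}\,\|\langle u,v\rangle\|_{\rm rms}=\|r\|_{\rm rms}\le c.$$

This proves the first claim. By independence and (5) again,

$$\mathbb E\|\langle w,v\rangle v\|^2\le(n+2)\,\mathbb E\|w\|^2,\qquad \mathbb E\|rv\|^2\le\frac{c^2\,\mathbb E\|v\|^6}{(n+2)^2}\le(n+2)c^2.$$

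The triangle inequality for $\|\cdot\|_{\rm rms}$ proves the second claim. ∎

## Appendix B. Proofs of the lemmas

**Proof of Lemma 1.** Let $u=d_t/\|d_t\|$. Since $\|u\|\le1$ and $\langle d_t,u\rangle=\|d_t\|$,

$$\langle\nabla f(x_t),u\rangle\ge\|d_t\|-\|d_t-\nabla f(x_t)\|\ge\|\nabla f(x_t)\|-2\|d_t-\nabla f(x_t)\|.$$

Insert this into $f(x_{t+1})\le f(x_t)-\gamma_t\langle\nabla f(x_t),u\rangle+L\gamma_t^2/2$, which follows from (2). ∎

**Proof of Lemma 2.** Let $\mathbb E_t$ denote expectation conditional on all draws with time index less than $t$. These draws determine $x_t$, $x_{t-1}$ and $d_{t-1}$. We apply Proposition 1 under this conditional law. Put $m_t=\mathbb E_tg_t$ and $e_t=d_t-m_t$.

*Bias.* By (4) and (7), each summand of $g_t$ satisfies Proposition 1 with $w=\nabla F(x_t;\xi)$ and $c=L\gamma_t/2$. Hence

$$\|m_t-\nabla f(x_t)\|\le L\gamma_t/2.\tag{13}$$

*Fresh noise.* By (4), $z_t$ is conditionally an average of $\tau$ independent copies of $(\langle w,v\rangle+r)v$, where

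$$w=b_t\nabla F(x_t;\xi)+(1-b_t)\big(\nabla F(x_t;\xi)-\nabla F(x_{t-1};\xi)\big),$$

$$|r|\le\frac L2\big(\eta_t+(1-b_t)\eta_{t-1}\big)\|v\|^2\le b_t\gamma_0L\,\frac{\|v\|^2}{n+2}.$$

For $t\ge1$ we have $\|x_t-x_{t-1}\|\le\gamma_0b_t$. So for all $t\ge0$, Assumptions 2 and 3 bound the conditional rms norm of $w$ by $b_t(\|\nabla f(x_t)\|+\sigma+\gamma_0L)$. Proposition 1 with $c=b_t\gamma_0L$ now gives

$$\mathbb E_t\|z_t-\mathbb E_tz_t\|^2\le b_t^2\,\frac{n+2}{\tau}\big(\|\nabla f(x_t)\|+\sigma+2\gamma_0L\big)^2\le b_t^2K^2.\tag{14}$$

*Induction.* Both $\mathbb E_t\tilde g_{t-1}$ and $m_{t-1}$ are the mean of $g(x_{t-1},\eta_{t-1};v,\xi)$ over a fresh pair $(v,\xi)$. Thus $\mathbb E_tz_t=m_t-(1-b_t)m_{t-1}$, and (9) becomes

$$e_t=(1-b_t)e_{t-1}+(z_t-\mathbb E_tz_t).$$

The first term is determined by the past and the second has conditional mean zero, so they are orthogonal in expectation. We claim that $\mathbb E\|e_t\|^2\le b_tK^2$. For $t=0$ this is (14). If it holds at $t-1$, then (14) and (10) give

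$$\mathbb E\|e_t\|^2\le\big((1-b_t)^2b_{t-1}+b_t^2\big)K^2\le\big((1-b_t)b_t+b_t^2\big)K^2=b_tK^2.$$

Therefore $\mathbb E\|e_t\|\le K\sqrt{b_t}\le K\sqrt{2a_t}$. Adding (13) proves the lemma. ∎

## Appendix C. Proof of Theorem 1

Take expectations in Lemma 1, apply Lemma 2, and divide by $\gamma_0$. Since $a_t^{3/2}=1/(t+1)$ and $2\sqrt2\le3$,

$$a_t\,\mathbb E\|\nabla f(x_t)\|\le\frac{\mathbb E[f(x_t)-f(x_{t+1})]}{\gamma_0}+\frac{3K}{t+1}+\frac{3\gamma_0L}{2(t+1)^{4/3}}.\tag{15}$$

Sum over $0\le t<T$. We have $a_t\ge T^{-2/3}$ and $f(x_T)\ge f_*$. Comparison with integrals gives $\sum_{t<T}(t+1)^{-1}\le1+\log T$ and $\sum_{t<T}(t+1)^{-4/3}\le4$. Hence

$$T^{-2/3}\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|\le\frac{\Delta_f}{\gamma_0}+3K(1+\log T)+6\gamma_0L.$$

Dividing by $T^{1/3}$ gives (11). ∎

## Appendix D. Proof of Corollary 1

Assumption 4 entered only in the last inequality of (14), and only the expectation of that inequality was used. By the triangle inequality for $\|\cdot\|_{\rm rms}$, the expected form holds for $t<T$ with $G$ replaced by the finite number

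$$G_T=\max_{t<T}\|\nabla f(x_t)\|_{\rm rms}.$$

So (15) and (11) hold with $G_T$ in place of $G$. The right side of (11) is then $T^{-1/3}B$, where

$$B=\frac{\Delta_f}{\gamma_0}+3\lambda(2\gamma_0L+G_T+\sigma)+6\gamma_0L.$$

For $s<T$, summing (15) over $t<s$ and discarding its nonnegative left side gives $\mathbb Ef(x_s)-f_*\le\gamma_0B$. Applying (2) to $f$ at $y=x-\nabla f(x)/L$ gives the standard inequality $\|\nabla f(x)\|^2\le2L(f(x)-f_*)$. Consequently $G_T^2\le2\gamma_0LB$, and

$$3\lambda G_T\le\sqrt{18\lambda^2\gamma_0L\cdot B}\le9\lambda^2\gamma_0L+\frac B2.$$

Substituting this into the definition of $B$ and rearranging,

$$B\le\frac{2\Delta_f}{\gamma_0}+6\lambda\sigma+(18\lambda^2+12\lambda+12)\gamma_0L\le\frac{2\Delta_f}{\gamma_0}+6\lambda\sigma+18(1+\lambda)^2\gamma_0L.$$

This is the claimed bound. ∎
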